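\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{proofof}[1]{\begin{proof}[of {#1}]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Match}{\mathrm{Match}}

\begin{document}\sloppy

\title{Low-Risk Kidney Exchange under Planned Deviations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Esfandiari and Kortsarz state that the pairwise kidney exchange game has a
truthful $2$-approximation mechanism in which every agent's utility has
variance at most $2+\epsilon$. We replace their recursive construction by a
single exchange step and obtain variance at most $1$. Our mechanism is truthful
against \emph{planned} deviations, in which an agent that hides vertices chooses
her private exchanges before the lottery is drawn. The same step gives a
deterministic $2$-approximation in which an agent gains at most $3$ by hiding
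vertices and matching them among themselves.

The original definition of truthfulness also lets an agent choose her private
exchanges after seeing the outcome. We do not prove the theorem in that sense.
We show that the original proof does not either: under that definition their
mechanism, like ours, can be manipulated for a gain linear in the number of
vertices.
\end{abstract}

\section{Introduction}
A patient who needs a kidney may have a willing donor who is incompatible with
her. Two such patient-donor pairs can swap donors when each donor suits the
other patient, and hospitals pool their pairs to make more swaps possible.
A hospital, however, cares about its own patients, and it may do better by
keeping some pairs out of the pool and matching them itself.

Ashlagi, Fischer, Kash and Procaccia~\cite{afkp} remove this incentive with a
randomized mechanism that achieves half of the optimum in expectation. Its coin
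flips can decide the fate of all of a hospital's patients at once. Esfandiari
and Kortsarz~\cite{ek} proposed to bound this risk by bounding the variance of
each hospital's utility. This note gives a short way to do so, and examines
which incentives survive the reduction in variance.

\subsection{Notations and Definitions}
An instance is a graph $G$ on $n$ vertices, partitioned into sets
$V_1,\dots,V_m$ owned by $m$ agents. The sets may be empty, and the set of
agents does not depend on their reports. An edge is \emph{internal} if its ends
have the same owner, and \emph{external} otherwise. The utility $u_i(M)$ of
agent $i$ is the number of vertices of $V_i$ covered by the matching $M$.
A mechanism $F$ maps each instance to a possibly random matching. It is a
\emph{$2$-approximation} if $\E|F(G)|$ is always at least half the size of a
maximum matching of $G$.

Agent $i$ deviates by hiding a set $H\subseteq V_i$. The mechanism outputs
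$M=F(G-H)$ and leaves a set $U\subseteq V_i$ of her vertices uncovered, with
$H\subseteq U$. She then privately performs a matching $Q$ of $G[U]$, and her
\emph{payoff} is $u_i(M)+2|Q|$.

\begin{definition}
A deviation is
\begin{itemize}
\item \emph{closed} if $Q$ is a fixed matching of $G[H]$;
\item \emph{planned} if the agent, knowing $G$ but not the random choices of
$F$, fixes a matching $P$ of $G[V_i]$, and $Q$ consists of the edges of $P$ with
both ends in $U$;
\item \emph{adaptive} if $Q$ is a maximum matching of $G[U]$.
\end{itemize}
Its \emph{gain} is its expected payoff minus $\E\,u_i(F(G))$. A mechanism is
\emph{truthful} against a class of deviations if none of them has positive gain.
\end{definition}

Closed deviations are planned. No planned deviation pays more than the adaptive
one with the same $H$. The definitions of truthfulness in \cite{afkp} and
\cite{ek} are the adaptive one.

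\subsection{Related Work}
Hospital incentives in this model were studied by Roth, S\"onmez and
\"Unver~\cite{rsu} and by Ashlagi and Roth~\cite{ar}. The Mix and Match mechanism
of~\cite{afkp} is a $2$-approximation that is truthful against adaptive
deviations. For two agents, \cite{afkp} also gives a deterministic mechanism with
these guarantees, and Caragiannis, Filos-Ratsikas and Procaccia~\cite{cfp} reach
the ratio $3/2$ with randomization.

The closest work is \cite{ek}; our comments refer to its arXiv version. It merges
$n^2/\epsilon$ runs of Mix and Match along a binary tree. Each merge splits the
symmetric difference of two matchings, using one Euler tour argument for the even
paths, another for the odd paths, and a recoloring to reconcile the two.
A recurrence then bounds the variance by $2+\epsilon$. Truthfulness is deduced
from the preservation of expected utilities. This deduction is valid for closed
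deviations, but it overlooks that in general $Q$ depends on the output.

We take three ideas from \cite{ek}: redistributing the edges of two matchings,
using pairwise independent labels, and derandomizing by keeping a larger
matching. Our exchange step is the alternating-chain argument behind the
exchange axiom of jump systems; see Bouchet and Cunningham~\cite{bc}. Repairing
two classes at a time until all are nearly equal is the classical method for
equitable edge colorings, used by de Werra~\cite{dw} and by Hilton and de Werra
(see~\cite{xie}). Our contribution is to apply this method to the whole lottery,
which makes the tree, the Euler tours and the recurrence unnecessary.

\subsection{Our Results}
Section~\ref{sec:rand} proves the following version of the main theorem
of~\cite{ek}.

\begin{theorem}\label{thm:rand}
For any number of agents, there is a polynomial-time $2$-approximation mechanism
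that is truthful against planned deviations and in which the utility of each
agent has variance at most $1$. In fact, on any instance, any two of its possible
outputs differ by at most $2$ in the utility of each agent.
\end{theorem}

Section~\ref{sec:det} derives a deterministic version. The corresponding bound
in \cite{ek} is $2\lceil\log_2 m\rceil$.

\begin{theorem}\label{thm:det}
For any number of agents, there is a deterministic polynomial-time
$2$-approximation mechanism in which every closed deviation gains at most~$3$.
\end{theorem}

Both theorems fall short of the statements in \cite{ek} in one respect: they do
not cover adaptive deviations. Section~\ref{sec:adapt} shows that the mechanisms
of \cite{ek} do not cover them either, and that no way of reducing the variance
of Mix and Match to a constant while preserving its expected utilities can.

\begin{theorem}\label{thm:adapt}
Let $m\ge2$. Suppose that on every instance the utility of agent $1$ under $F$
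has variance at most $\sigma^2$, and has expectation within $b$ of her expected
utility under Mix and Match. Then for every integer $k\ge1$ there is an instance
with $5k$ vertices on which an adaptive deviation gains at least
$k/2-2b-\sigma$.
\end{theorem}

\section{A mechanism with small utility variance}\label{sec:rand}
Let $\pi$ label each agent by $0$ or $1$. Call a matching
\emph{$\pi$-admissible} if it contains a maximum matching of every $G[V_i]$ and
each of its external edges joins agents with different labels. The mechanism
$\Match_\pi$ returns a largest $\pi$-admissible matching, breaking ties serially
in favor of the agents labeled $1$ and then those labeled $0$. Mix and Match
runs $\Match_\pi$ for a uniformly random $\pi$. We use one outside result, on
which \cite{ek} also relies.

\medskip\noindent
\textbf{Fact} (\cite{afkp}, Theorems 5.1 and 5.2 of the arXiv version).
\emph{For every fixed $\pi$, the mechanism $\Match_\pi$ is truthful against
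adaptive deviations and runs in polynomial time.}
\medskip

Put $\ell=\lceil\log_2 m\rceil$ and $K=2^\ell<2m$. Fix distinct vectors
$z_1,\dots,z_m\in\{0,1\}^\ell$, and for $s\in\{0,1\}^\ell$ let
$\pi_s(i)=\langle s,z_i\rangle \bmod 2$. Any two agents get different labels for
exactly half of the $K$ values of $s$. Let $F^0$ run $\Match_{\pi_s}$ for a
uniformly random $s$. The argument of \cite{afkp} for the approximation ratio
applies to these labels, and we include it for completeness.

\begin{lemma}\label{lem:apx}
$F^0$ is a $2$-approximation.
\end{lemma}
\begin{proof}
Give internal edges weight $1$ and external edges weight $1/2$. Start with a
maximum matching $O$ of $G$; its weight is at least $|O|/2$. While the edges of
the current matching inside some $V_i$ are not a maximum matching of $G[V_i]$,
augment them along a path in $G[V_i]$ and delete the at most two external edges
at the ends of that path. This never lowers the weight. Let $O'$ be the result.
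Deleting from $O'$ the external edges between equally labeled agents leaves a
$\pi_s$-admissible matching, whose expected size is the weight of $O'$. \qed
\end{proof}

We reduce the variance by moving edges between the $K$ possible outputs of
$F^0$. The next lemma is the only step needed. We write $\oplus$ for symmetric
difference.

\begin{lemma}\label{lem:swap}
Let $M$ and $N$ be matchings with $u_i(M)\ge u_i(N)+3$ for some agent $i$.
In polynomial time one can redistribute their edges into two matchings $M'$ and
$N'$, keeping the multiplicity of every edge, so that
$\sum_j\bigl(u_j(M)^2+u_j(N)^2\bigr)$ drops by at least $4$.
\end{lemma}
\begin{proof}
Let $d_j=u_j(M)-u_j(N)$. Call a vertex \emph{positive} if only $M$ covers it, and
\emph{negative} if only $N$ covers it. These are exactly the ends of the paths of
$M\oplus N$, and $d_j$ is the sum of the signs in $V_j$. Inside each $V_j$, pair
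positive vertices with negative ones for as long as possible, and join each pair
by an auxiliary \emph{link}. This leaves $|d_j|$ \emph{loose} signed vertices in
$V_j$, all with the sign of $d_j$.

The links and $M\oplus N$ form a multigraph of maximum degree at most $2$, whose
vertices of degree $1$ are the loose ones. So the component of a loose vertex of
$V_i$ is a path that ends at another loose vertex, say in $V_h$. Let $S$ be the
set of edges of $M\oplus N$ on this path. It is a union of components of
$M\oplus N$, so $M'=M\oplus S$ and $N'=N\oplus S$ are matchings, and together
they use every edge as often as $M$ and $N$ do.

The exchange reverses the signs on the path and no others. The two ends of a link
have the same owner and opposite signs, so only the two loose vertices affect the
numbers $d_j$. Since $d_i\ge3$ and $|d_h|\ge1$, the change in $\sum_j d_j^2$ is
\begin{align*}
(d_i-2)^2-d_i^2+(|d_h|-2)^2-d_h^2&=8-4d_i-4|d_h|\le-8 &&\text{if } h\ne i,\\
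(d_i-4)^2-d_i^2&=16-8d_i\le-8 &&\text{if } h=i.
\end{align*}
Each sum $u_j(M)+u_j(N)$ is unchanged, so the identity
$x^2+y^2=\frac12(x+y)^2+\frac12(x-y)^2$ finishes the proof. \qed
\end{proof}

\begin{proofof}{Theorem \ref{thm:rand}}
The mechanism $F$ has three steps.
\begin{enumerate}
\item List the $K$ matchings $M_s=\Match_{\pi_s}(G)$.
\item While two members of the list differ by at least $3$ in the utility of some
agent, replace them as in Lemma~\ref{lem:swap}. Make all choices by a fixed rule.
\item Output a uniformly random member of the list.
\end{enumerate}

\emph{Running time and variance.} The sum $\sum_s\sum_j u_j(M_s)^2$ starts at no
more than $Kn^2$, so Step 2 stops after at most $Kn^2/4$ exchanges. The utilities
of each agent then lie in an interval of length $2$. They are within $1$ of its
midpoint, so their variance is at most $1$.

\emph{Approximation.} Step 2 preserves the number of members that contain any
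given edge. Hence every edge, and so every vertex, is matched with the same
probability under $F$ as under $F^0$. By Lemma~\ref{lem:apx}, $F$ is a
$2$-approximation.

\emph{Truthfulness.} On any input, every member of the final list contains a
maximum matching of each agent's reported subgraph. Indeed, this holds after
Step~1, and Step~2 preserves the total number of her internal edges in the list,
while no member can exceed the maximum.

Now let agent $i$ hide $H$ and plan $P$, and run either $F$ or $F^0$ on $G-H$.
An edge of $P$ with no hidden end is never performed, since it would enlarge a
maximum matching of $G[V_i\setminus H]$. An edge with two hidden ends is always
performed. An edge with one hidden end is performed exactly when its other end is
uncovered. Her expected payoff thus depends only on the probability with which
each vertex is matched, so it is the same under $F$ and $F^0$. By the Fact, her
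payoff under $\Match_{\pi_s}$ is at most $u_i(\Match_{\pi_s}(G))$. Averaging over
$s$ bounds her expected payoff by $\E\,u_i(F^0(G))=\E\,u_i(F(G))$. \qed
\end{proofof}

\section{A deterministic mechanism for closed deviations}\label{sec:det}
Since all members of the final list are nearly equally good for every agent, we
may simply choose one.

\begin{proofof}{Theorem \ref{thm:det}}
Let $D$ perform Steps 1 and 2 and output the first largest member of the list.
Its size is at least the average, so $D$ is a $2$-approximation. In a finite list
of numbers with range at most $2$, each differs from the average by less than
$2$. For a closed deviation $(H,Q)$, Theorem~\ref{thm:rand} therefore gives
\begin{align*}
u_i(D(G-H))+2|Q|&<\E\,u_i(F(G-H))+2|Q|+2\\
&\le\E\,u_i(F(G))+2\;<\;u_i(D(G))+4 .
\end{align*}
The gain is an integer, so it is at most $3$. \qed
\end{proofof}

\section{An obstacle for adaptive deviations}\label{sec:adapt}
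An adaptive payoff need not be linear in the matched vertices. When it is
concave, reducing the variance makes hiding more attractive.

\begin{proofof}{Theorem \ref{thm:adapt}}
Let $V_1=A\cup H$ and $V_2=B$, where $|A|=|B|=2k$ and $|H|=k$. The other agents
own no vertices. The edges of $G$ are all pairs between $A$ and $H$, together
with a perfect matching between $A$ and $B$.

On $G$, Mix and Match matches $H$ into $A$. It matches the other $k$ vertices of
$A$ into $B$ exactly when agents $1$ and $2$ get different labels. The expected
utility of agent $1$ is $5k/2$, and so $\E\,u_1(F(G))\le5k/2+b$.

On $G-H$, Mix and Match gives her $0$ or $2k$, each with probability $1/2$. So
$X=u_1(F(G-H))$ satisfies $|\E X-k|\le b$, and hence $\E|X-k|\le b+\sigma$. After
hiding $H$, she can match its vertices with any of the $2k-X$ uncovered vertices
of $A$. Her payoff is
\[
X+2\min(k,\,2k-X)=3k-|X-k|,
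\]
whose expectation is at least $3k-b-\sigma$. She gains at least
$k/2-2b-\sigma$. \qed
\end{proofof}

The proof uses the hypothesis only on $G$ and $G-H$, where all that matters is
that two labels differ with probability $1/2$. It applies to the randomized
mechanism of \cite{ek} with $b=0$ and $\sigma^2=2+\epsilon$, and to the
deterministic one with $b=\lceil\log_2m\rceil$ and $\sigma=0$. It also applies to
$F$ and $D$ above. For fixed $m\ge2$, all four therefore admit adaptive gains of
$\Omega(n)$.

Theorem~\ref{thm:adapt} does not exclude a mechanism with different expected
utilities. For two agents, $\Match_\pi$ with different labels is a deterministic
$2$-approximation that is truthful against adaptive deviations~\cite{afkp}. For
three or more agents, we do not know whether a $2$-approximation with bounded
variance can be truthful in that sense.

\end{document}
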